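# Power-law sequential memory lifetime of nonlinear neurons that share their noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedforward chain of $N$ saturating neurons can buffer an input sequence for order $N/\log N$ time steps if the neurons have independent noise. Here I add a Gaussian fluctuation of standard deviation $s>0$, white in time and common to all neurons, and ask how long the best network can then remember. Recurrence, weights of either sign and arbitrary thresholds are allowed. As in the chain, the absolute weights onto each neuron sum to at most one. Let $s_*=\sqrt{2/(\pi e)}$. For any nondecreasing response bounded by one and any positive level of independent noise, the lifetime is $O(\log N)$ if $s>s_*$. If $s<s_*$, it is at most $N^{\alpha+o(1)}$, where $\alpha\in(0,1)$ solves
$$(1-\alpha)^{1/\alpha}=\pi s^2/2 .$$
This exponent is exact for binary neurons whose independent noise has standard deviation at most $s_*$. It is attained by a feedforward network whose thresholds act as guesses of the shared noise.

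## 1 Introduction

A network of neurons can keep a record of its recent input for much longer than any one of its neurons can. The standard measure of this ability is the growth of the memory lifetime with the network size $N$. Linear networks can reach a lifetime proportional to $N$ (White et al., 2004; Ganguli et al., 2008), but a limited linear range reduces it to order $\sqrt N$ (Ganguli et al., 2008). Toyoizumi (2012) showed that saturation can be turned to advantage. In a chain with gain above one, each layer corrects the errors of the previous layer. A layer of $n$ neurons fails with probability exponentially small in $n$, and the lifetime is of order $N/\log N$. Later analyses have mainly concerned linear dynamics or particular architectures (Frady et al., 2018; Orhan and Pitkow, 2020; Qian and Pehlevan, 2026).

The exponential reliability of a layer requires independent noise, whereas cortical variability is correlated (Zohary et al., 1994). Correlations have been studied in feedforward propagation (Rosenbaum et al., 2010; Zylberberg et al., 2017) and in persistent activity (Polk et al., 2012). One might expect a fluctuation common to all neurons to be harmless in a well-designed network. Inhibition can suppress it (Bernacchia and Wang, 2013), and it need not limit a population code whose signal points in another direction (Moreno-Bote et al., 2014). With linear neurons, subtracting one population from another removes it exactly. With saturating neurons, however, a large common fluctuation flattens the responses of both populations before the subtraction takes place. To my knowledge, the resulting limit on sequential memory has not been determined.

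In this paper, I derive that limit for shared Gaussian white noise, keeping the chain's bound on the total synaptic strength per neuron. For bounded monotone neurons, any amount of shared noise restricts every network to a lifetime of at most $N^{\alpha+o(1)}$, with an explicit $\alpha<1$. For binary neurons with adjustable thresholds and independent noise of standard deviation at most $s_*\approx0.484$, I construct networks that attain this exponent. For other odd saturating responses with gain above one, the construction gives an explicit power-law lower bound when the shared noise is weak enough.

## 2 Result

I first state the results and explain the exponent informally. I then prove the upper bound for all networks and construct the networks that give the lower bound.

### 2.1 Evaluating the optimal memory lifetime under shared noise

Consider $N\ge2$ neurons with activities
$$
r_i(t)=\phi\big(h_i(t)+\sigma\xi_i(t)+\eta(t)\big),\qquad
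h_i(t)=\sum_j w_{ij}r_j(t-1)+v_iu(t)-\theta_i . \tag{1}
$$
The response $\phi$ is nondecreasing with $|\phi|\le1$, and $\sigma>0$. The private noises $\xi_i(t)$ are standard Gaussian. The shared noise $\eta(t)$ is Gaussian with mean zero and variance $s^2>0$. The inputs $u(t)$ are uniform on $\{-1,+1\}$. All these random variables are independent.

The input weights $v_i$, the thresholds $\theta_i$ and the fixed initial state $r(0)\in[-1,1]^N$ are arbitrary. The only restriction on the connections is
$$
\sum_j|w_{ij}|\le1\quad\text{for every } i. \tag{2}
$$
This fixes the scale against which the noise is measured. The chain of Toyoizumi (2012), with weights $1/n$ between consecutive layers of $n$ neurons, satisfies it.

Fix a reliability $P_c\in(1/2,1)$. A network *achieves lifetime* $L$ if, for every $t\ge1$, some function of $r(t+L)$ equals $u(t)$ with probability at least $P_c$. Let $L^*(N)$ be the largest lifetime achieved by any network of $N$ neurons. Logarithms are natural, and $c,C$ denote positive constants that do not depend on $N$ or on the network.

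The original chain loses its scaling altogether. A layer receives the average activity $\bar r\in[-1,1]$ of the previous layer only through $\bar r+\eta$. For any two values of $\bar r$, the distributions of this sum are at total variation distance at most $\operatorname{erf}(1/(\sqrt2s))<1$. Each layer therefore contracts the distance between the responses to the two inputs by at least this factor. The lifetime for any readout of the final layer is bounded, however wide the layers are.

To state what other networks can do, define $\alpha(\rho)$ for $0<\rho<1$ by
$$
e\,(1-\alpha)^{1/\alpha}=\rho^2,\qquad 0<\alpha<1. \tag{3}
$$
The left side decreases strictly from $1$ to $0$, so the solution is unique. Put $s_*=\sqrt{2/(\pi e)}$.

**Theorem 1.** *Let $\phi$ be nondecreasing with $|\phi|\le1$, and let $\sigma,s>0$. For networks obeying Eqs. 1 and 2,*
$$
L^*(N)\le
\begin{cases}
C\,N^{\alpha(s/s_*)}(\log N)^{3/2}, & s<s_*,\\
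N^{o(1)}, & s=s_*,\\
C\log N, & s>s_*.
\end{cases}
$$

For the lower bound, let $\mu(x)=\mathbb E\,\phi(x+\sigma\xi)$ be the response averaged over private noise, and let $g=\mu'(0)$ be the gain.

**Theorem 2.** *Suppose in addition that $\phi$ is odd, that it is concave on $(0,\infty)$, and that $g>1$. Define*
$$
s_\phi=\begin{cases}\sigma g/\sqrt e,& g\ge\sqrt e,\\ \sigma\sqrt{2\log g},&1<g\le\sqrt e.\end{cases}
$$
*If $0<s<s_\phi$, then $L^*(N)\ge N^{\alpha(s/s_\phi)-o(1)}$. This lifetime is achieved by layered feedforward networks whose error probability per input tends to zero, uniformly over times, input sequences and initial states.*

For binary neurons, $\phi=\operatorname{sgn}$, the gain is $g=\sqrt{2/\pi}/\sigma$. If $\sigma\le s_*$, then $g\ge\sqrt e$ and $s_\phi=s_*$, so the two exponents coincide.

**Corollary.** *For $\phi=\operatorname{sgn}$, $0<\sigma\le s_*$ and $0<s<s_*$,*
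$$
L^*(N)=N^{\alpha+o(1)},\qquad (1-\alpha)^{1/\alpha}=\frac{\pi s^2}{2}. \tag{4}
$$

Within this range the exponent does not depend on the private noise. For weak shared noise, $1-\alpha\sim\pi s^2/2$. Some solutions of Eq. 4 are:

| $s$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.45 |
|---|---|---|---|---|---|
| $\alpha$ | 0.98 | 0.92 | 0.78 | 0.50 | 0.24 |

For $\phi(x)=\tanh(\beta x)$ and $\sigma\le s_*$, the exponent of Theorem 2 approaches that of Theorem 1 as $\beta\to\infty$.

The exponent has a simple informal explanation. The response has a range of at most $2$, so its slope integrates to at most $2$ over all values of the shared noise. After $T$ steps, a neuron's sensitivity to the earlier state integrates to at most $2^T$ over noise sequences in $\mathbb R^T$. A network with $K=N/L$ neurons per stored bit can thus stay responsive on a set of sequences of volume about $K2^T$. The most probable set of that volume is a ball. For the worst choice of $T$, which is of order $\log K$, the noise falls outside this ball with probability about $K^{-\kappa}$, for a constant $\kappa$ computed below. Setting $L\approx K^\kappa$ gives $\alpha=\kappa/(1+\kappa)$.

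### 2.2 Rare stretches of shared noise erase the memory of every network

This section proves Theorem 1.

**A volume bound.** At a time $t_0$, start a reference copy of the network from $r'(t_0)=0$. Drive it with the same inputs and noises as the original. Write $\eta_k=\eta(t_0+k)$ and
$$
\Delta_i(k)=|h_i(t_0+k+1)-h_i'(t_0+k+1)|,\qquad \Delta=\sum_i\Delta_i(T).
$$
Hold $r(t_0)$, the inputs and the private noises fixed, so that $\Delta_i(k)$ is a function of $\eta_1,\dots,\eta_k$. By Eq. 2, $\Delta_i(0)\le1$ and $\Delta_i(k)\le2$.

Since $\phi$ is nondecreasing and its total rise is at most $2$,
$$
\int_{\mathbb R}|\phi(a+\eta)-\phi(a'+\eta)|\,d\eta\le2|a-a'| .
$$
The fields at time $t_0+k$ do not depend on $\eta_k$. Hence
$$
\int\Delta_i(k)\,d\eta_k\le2\sum_j|w_{ij}|\,\Delta_j(k-1).
$$
Integrating successively over $\eta_T,\dots,\eta_1$ and using Eq. 2 gives
$$
\int_{\mathbb R^T}\Delta\;d\eta_1\cdots d\eta_T\le 2^TN. \tag{5}
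$$

**A small discrepancy destroys the memory.** Suppose that the network achieves lifetime $L$. Put
$$
m=\lfloor L/2\rfloor,\qquad c_0=\log2-H(P_c),\qquad \gamma=c_0\sigma^2/4,
$$
where $H$ is the binary entropy. We may assume that $m\ge1$ and $\log(m+1)\le c_0m/4$, since otherwise $L$ is bounded.

Let $U=(u(1),\dots,u(m))$, and let $\hat U$ consist of its estimates at times $L+1,\dots,L+m$. Fano's inequality and the independence of the inputs give $I(U;\hat U)\ge c_0m$. Conditioning on the later inputs, which are independent of $U$, cannot reduce this information. We can therefore fix values of the later inputs for which the inequality still holds.

Divide the time after $m$ into $W=\lfloor m/T\rfloor$ windows of $T$ steps. Window $j$ has its own reference copy, started at $t_0=m+(j-1)T$. Call a window a *blackout* if its discrepancy satisfies $\Delta\le\gamma m$. Suppose that every window is a blackout with conditional probability at least $p>0$, given the past. I claim that
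$$
L\le CT/p. \tag{6}
$$

Let $\tau$ be the index of the first blackout, with $\tau=\infty$ if there is none. When $\tau<\infty$, let $h$ and $h'$ be the fields of the network and of that window's reference copy at time $m+\tau T+1\le L+1$. Let $z$ be the vector of arguments of $\phi$ in the original network at that time. When $\tau=\infty$, set $h'=0$ and $z=U$. In either case, $\hat U$ is conditionally independent of $U$ given $(\tau,h',z)$. Thus
$$
c_0m\le I(U;\tau,h')+I(U;z\mid\tau,h'). \tag{7}
$$

The reference copies depend only on the noises and the fixed later inputs, so they are jointly independent of $U$. Together with $\tau$ they determine $h'$. The first term of Eq. 7 is therefore at most the entropy of $\tau$, which is at most $\log(m+1)\le c_0m/4$.

Now condition on $\tau=j<\infty$. The vector $z-h$ consists of the noise at the step after the blackout. It is independent of $(U,h,h')$ and is Gaussian with covariance $\Sigma=\sigma^2\mathrm{Id}+s^2\mathbf 1\mathbf 1^\top$. Compare the distribution of $z$ with $\mathcal N(h',\Sigma)$. By convexity of relative entropy, $I(U;z\mid\tau=j,h')$ is at most the conditional mean of
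$$
D_{\rm KL}\big(\mathcal N(h,\Sigma)\,\|\,\mathcal N(h',\Sigma)\big)
\le\frac{\|h-h'\|_2^2}{2\sigma^2}\le\frac{\Delta}{\sigma^2}\le\frac{c_0m}{4}.
$$
Given $\tau=\infty$, the information is at most $m\log2$. Equation 7 now yields
$$
c_0/2\le P(\tau=\infty)\le(1-p)^W .
$$
Hence $W\le C/p$. Since $m<T(W+1)$, Eq. 6 follows.

**The probability of a blackout.** Put $K=\max(1,N/m)$. By Eq. 5, for any starting state and private noise, the sequences of shared noise that avoid a blackout have volume at most $2^TK/\gamma$.

Fix $q>s_*^2$ and define
$$
R=\frac12\log\frac{q}{s_*^2}>0,\qquad
\Lambda=\frac12\Big(\frac q{s^2}-1-\log\frac q{s^2}\Big).
$$
Let $\mathcal B\subset\mathbb R^T$ be the centered ball of radius $\sqrt{qT}$. By Stirling's formula, for an absolute constant $c_1>0$,
$$
\operatorname{vol}\mathcal B\ge c_1T^{-1/2}(2\pi eq)^{T/2}=c_1T^{-1/2}\,2^Te^{TR}.
$$
Choose the least positive integer $T$ such that $c_1T^{-1/2}e^{TR}\ge2K/\gamma$. Minimality gives
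$$
T\le C\log(2K),\qquad e^{TR}\le C\sqrt T\,K. \tag{8}
$$
At least half of the volume of $\mathcal B$ produces a blackout. The Gaussian density on $\mathcal B$ is at least $(2\pi s^2)^{-T/2}e^{-qT/(2s^2)}$. We can therefore take $p=cT^{-1/2}e^{-T\Lambda}$.

With $\kappa=\Lambda/R$, Eqs. 6 and 8 give $L\le CT^{3/2}(\sqrt T K)^\kappa$. If $K=1$, then $L$ is bounded. Otherwise $K\le3N/L$, and we obtain
$$
L\le C\,N^{\kappa/(1+\kappa)}(\log N)^{3/2}. \tag{9}
$$

It remains to choose $q$.

- If $s<s_*$, let $\alpha=\alpha(s/s_*)$ and $q=s^2/(1-\alpha)$. Equation 3 gives
$$
2R=1+\frac{1-\alpha}{\alpha}\log(1-\alpha)>0,\qquad
2\Lambda=\frac{\alpha}{1-\alpha}+\log(1-\alpha).
$$
Thus $\kappa=\alpha/(1-\alpha)$, and the exponent in Eq. 9 is $\alpha$.

- If $s=s_*$, then $\kappa\to0$ as $q\downarrow s^2$. The exponent in Eq. 9 can be made arbitrarily small.

- If $s>s_*$, take $s_*^2<q<s^2$. Among sets of a given volume, a centered ball has the largest Gaussian measure. The probability of avoiding a blackout is therefore at most that of $\mathcal B$, which is at most $e^{-T\Lambda}$ by the Chernoff bound. We can take $p=1-e^{-\Lambda}$, and Eq. 6 gives $L\le C\log N$.

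This proves Theorem 1. ∎

### 2.3 Thresholds that guess the shared noise sustain the memory

This section proves Theorem 2. The network consists of many short parallel lanes. The thresholds along each lane are a fixed guess of the shared noise that a signal will encounter. A lane that guesses well amplifies the signal enough to feed many lanes of the next stage. The input $+1$ is represented by the survival of some active lanes, and $-1$ by their absence.

Fix $0<\alpha'<\alpha(s/s_\phi)$ and put $\lambda=\alpha'/(1-\alpha')$. For $0<d<2\sigma^2\log g$, let
$$G=g\,e^{-d/(2\sigma^2)}>1 .$$
The supremum of $dG^2$ over this range is $s_\phi^2$. We can therefore fix $d$ so that
$$
\frac{s^2}{dG^2}<e\,(1-\alpha')^{1/\alpha'}. \tag{10}
$$

**Two elementary circuits.** Let $p_\sigma$ be the density of $\sigma\xi$, so that $\mu'(x)=\int p_\sigma(x-y)\,d\phi(y)$. The measure $d\phi$ is symmetric, and hence
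$$
\mu'(x)=e^{-x^2/(2\sigma^2)}\int p_\sigma(y)\cosh(xy/\sigma^2)\,d\phi(y)\ge g\,e^{-x^2/(2\sigma^2)}. \tag{11}
$$
By concavity, $d\phi$ is a mixture of a point mass at zero and uniform measures on intervals $[-b,b]$. For $x>0$, both $p_\sigma'(x)$ and $p_\sigma(x+b)-p_\sigma(x-b)$ are negative. It follows that $\mu''(x)<0$ for $x>0$ and that $0<\mu'\le g$. The function $\mu''$ is also continuous and bounded.

A *signal* is a linear combination of the activities in one layer whose absolute coefficients sum to at most one. By Eq. 2, a signal $a\in[-1,1]$ can be delivered with either sign to any neuron of the next layer. Each of the following circuits occupies one layer and uses groups of $n$ neurons with a common threshold $\theta$. Write $x=\eta-\theta$.

A *relay* has two groups, receiving $a$ and $-a$. Its output is the signal $(\bar r_+-\bar r_-)/2$, where a bar denotes a group average. Given $a$ and $\eta$, the mean output is
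$$
M_x(a)=\tfrac12[\mu(x+a)-\mu(x-a)].
$$
A *squarer* has three groups, receiving $a$, $-a$ and $0$. Its output is the signal $(\bar r_++\bar r_--2\bar r_0)/4$, with mean
$$
Q_x(a)=\tfrac14[\mu(x+a)+\mu(x-a)-2\mu(x)].
$$

For every $x$, both functions vanish at $a=0$ and are $g$-Lipschitz in $a$. The function $M_x$ is odd and increasing. Integrating Eq. 11 over $[x-|a|,x+|a|]$ and using $\cosh\ge1$ gives
$$
|M_x(a)|\ge g\,e^{-(x^2+a^2)/(2\sigma^2)}\,|a|. \tag{12}
$$
Moreover, $Q_x(a)=a^2\mu''(\zeta)/4$ for some $\zeta$ within $|a|$ of $x$. There are thus constants $C_2$ and $c_2\in(0,1]$ such that, for $|a|\le1$,
$$
|Q_x(a)|\le C_2a^2\ \text{ for all }x,\qquad |Q_x(a)|\ge c_2a^2\ \text{ for }x\in[2,3]. \tag{13}
$$
Relays will amplify the signal. Squarers will prevent private noise from growing into a false signal.

**Guessing a block of shared noise.** A *block* consists of $T$ successive relays. Let $\boldsymbol\theta\in\mathbb R^T$ be their thresholds, and let $\boldsymbol\eta\in\mathbb R^T$ be the shared noise encountered by a signal passing through them. The block is *matched* if $\|\boldsymbol\eta-\boldsymbol\theta\|^2\le dT$.

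Put $A=G^T/2$, and choose $a_*\in(0,1]$ so that $Tg^{2T}a_*^2/(2\sigma^2)\le\log2$. Consider the composition of the $T$ mean maps. An input with $|a|\le a_*$ has magnitude at most $g^Ta_*$ throughout the block. If the block is matched, Eq. 12 shows that its output has magnitude at least $A|a|$. By monotonicity, provided $A\ge1$, every input to a matched block gives an output of magnitude at least
$$
\min(A|a|,a_*). \tag{14}
$$

**Lemma.** *For all sufficiently large $T$, there is a distribution of $\boldsymbol\theta$ whose matching probability $f(\boldsymbol\eta)=P_{\boldsymbol\theta}(\|\boldsymbol\eta-\boldsymbol\theta\|^2\le dT)$ satisfies*
$$
\mathbb E\,[Af(\boldsymbol\eta)]^{-\lambda}\le\tfrac12 . \tag{15}
$$

*Proof.* I use the following covering theorem (Rogers, 1963; see also Verger-Gaugry, 2005). For $T\ge9$ and $b>1$, a ball of radius $b$ in $\mathbb R^T$ can be covered by at most $CT^{5/2}b^T$ unit balls, where $C$ is an absolute constant.

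Draw an integer $k\ge1$ with probability $1/(k(k+1))$. Use the theorem to cover the centered ball of radius $\sqrt{d(T+k)}$ by balls of radius $\sqrt{dT}$. Choose $\boldsymbol\theta$ uniformly among their centers.

Given $\boldsymbol\eta$, put $\rho=\max(1,\|\boldsymbol\eta\|^2/(dT))$ and $k=\max(1,\lceil T(\rho-1)\rceil)$. The $k$th covering contains $\boldsymbol\eta$. Since $k\le T\rho$ and $1+k/T\le\rho(1+1/T)$,
$$
\frac1{f(\boldsymbol\eta)}\le k(k+1)\,CT^{5/2}(1+k/T)^{T/2}\le CT^{9/2}\rho^{\,T/2+2}.
$$
With $\nu=\lambda(T/2+2)$, the moments of the chi-square distribution give
$$
\mathbb E\rho^{\nu}\le1+\Big(\frac{2s^2}{dT}\Big)^{\nu}\frac{\Gamma(T/2+\nu)}{\Gamma(T/2)}.
$$
By Stirling's formula,
$$
\limsup_{T\to\infty}\frac1T\log\mathbb E[Af]^{-\lambda}
\le\max\Big\{-\lambda\log G,\ \frac\lambda2\Big[\log\frac{s^2}{dG^2}-1+\frac{1+\lambda}{\lambda}\log(1+\lambda)\Big]\Big\}.
$$
The first entry is negative because $G>1$. The second is negative by Eq. 10. ∎

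Fix $T$ so that Eq. 15 holds and $A\ge2$. This also fixes $a_*$.

**Lanes.** A *lane* consists of $J$ blocks followed by one squarer, and so has $\ell=JT+1$ layers. It is *matched* if all its blocks are matched and its squarer has $x\in[2,3]$. Let $F$ be the composition of its mean maps. Equations 13 and 14 give
$$
|F(a)|\le C_2g^{2JT}a^2\ \text{ always},\qquad
|F(a)|\ge c_2\min(A^J|a|,a_*)^2\ \text{ if matched}. \tag{16}
$$
Set
$$y_1=c_2a_*^2/2,\qquad D=\lfloor A^Jy_1/a_*\rfloor .$$
For large $J$, we have $D\ge A^Jy_1/(2a_*)\ge1$.

Draw the thresholds of the blocks independently from the distribution in the Lemma. Draw the squarer's threshold independently with density $e^{-|\theta|}/2$. The squarer then has $x\in[2,3]$ with probability $f_0(\eta)\ge e^{-|\eta|-3}/2$, so $\mathbb Ef_0^{-\lambda}<\infty$.

Given the shared noise, the lane is matched with probability $\Pi=f_0\prod_{j=1}^Jf(\boldsymbol\eta^{(j)})$. These factors involve disjoint times and are independent. For $X=D\Pi/8$, Eq. 15 gives
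$$
\mathbb EX^{-\lambda}\le(16a_*/y_1)^\lambda\;\mathbb Ef_0^{-\lambda}\;2^{-J}\le\tfrac12 , \tag{17}
$$
once $J$ is large enough. Fix such a $J$.

Finally, choose $0<y_0<y_1$ with $C_2g^{2JT}y_0\le1/2$, and put $\varepsilon=y_0/(2\ell g^\ell)$. Suppose that every group average in the lane is within $\varepsilon$ of its conditional mean as the signal passes. The Lipschitz bounds then show that the actual output $y$ is within $y_0/2$ of $F(a)$. By Eq. 16, the lane has two properties:

- **(a)** If $|a|\le y_0$, then $|y|\le y_0$, whatever the shared noise and the thresholds.
- **(b)** If $|a|\ge y_1/D$ and the lane is matched, then $|y|\ge y_1$.

None of the constants chosen so far depends on the network size.

**The network.** Arrange $S$ stages in series, each containing $K$ lanes with independently drawn thresholds. Each lane independently chooses $D$ parents $j_1,\dots,j_D$ from the previous stage, uniformly with replacement. It receives the signal
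$$
a=\frac1D\sum_{i=1}^D\pm\,y_{j_i},
$$
with independent fair signs. For the first stage, all the $y_j$ are replaced by $(1+u)/2$, and the constant part is absorbed into the thresholds. These choices are made once and define a fixed network obeying Eqs. 1 and 2.

Call a lane *active* if $|y|\ge y_1$. The readout reports $+1$ exactly when some lane of the last stage is active. The delay is $L=S\ell-1$, and there are at most $3KS\ell n$ neurons.

Follow one input through the network. Given its field and the shared noise, a group consists of independent variables in $[-1,1]$. By Hoeffding's inequality, all group averages are within $\varepsilon$ of their conditional means except with probability $6KS\ell e^{-n\varepsilon^2/2}$. Outside this exceptional event, property (a) shows that $u=-1$ is decoded correctly.

Now let $u=+1$, and average over the random choices as well as the noise. Let $Z_k$ be the number of active lanes in stage $k$, with $Z_0=K$, and put $z_k=DZ_k/K$. Let $B_k$ count the lanes of stage $k$ that are matched and receive $|a|\ge y_1/D$. Outside the exceptional event, property (b) gives $Z_k\ge B_k$. Write $\Pi_k$ and $X_k$ for the values of $\Pi$ and $X$ in stage $k$.

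Condition on all the shared noise, and on the random choices and private noise of the earlier stages. The lanes of stage $k$ then contribute independently to $B_k$. A lane has an active parent with probability
$$
1-(1-Z_{k-1}/K)^D\ge\tfrac12\min(1,z_{k-1}).
$$
In that case $|a|\ge y_1/D$ with probability at least $1/2$. Indeed, fix all signs except that of one active term $y$, and use $|b+y|+|b-y|\ge2|y|$. The lane's thresholds are independent of its parents and signs. Thus $B_k$ is conditionally binomial, with mean at least
$$
\frac{K\Pi_k}{4}\min(1,z_{k-1})=\frac{2K}{D}X_k\min(1,z_{k-1}).
$$
Let $\delta>0$. Whenever $X_k\min(1,z_{k-1})\ge\delta$, the Chernoff bound shows that
$$
DB_k/K\ge X_k\min(1,z_{k-1}), \tag{18}
$$
except with conditional probability at most $e^{-K\delta/(4D)}$.

The variables $X_1,\dots,X_S$ are independent. Markov's inequality and Eq. 17 give
$$
P\big(X_j\cdots X_k<\delta\text{ for some }j\le k\le S\big)
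\le\sum_{j\le k\le S}\delta^\lambda2^{-(k-j+1)}\le S\delta^\lambda. \tag{19}
$$
The minima $m_k=\min_{j\le k}X_j\cdots X_k$ obey $m_k=X_k\min(1,m_{k-1})$, with $m_0=1\le z_0$. If none of the exceptional events above occurs, induction using Eq. 18 gives $z_k\ge m_k\ge\delta$ for every $k$. The last stage then contains an active lane.

The error probability is therefore at most
$$
S\delta^\lambda+Se^{-K\delta/(4D)}+6KS\ell\,e^{-n\varepsilon^2/2}. \tag{20}
$$
Choose
$$
\delta=\frac{(\log K)^2}{K},\qquad
S=\Big\lfloor\Big(\frac{K}{(\log K)^3}\Big)^{\lambda}\Big\rfloor,\qquad
n=\lceil(\log K)^2\rceil .
$$
All three terms of Eq. 20 tend to zero as $K\to\infty$.

Some fixed choice of connections and thresholds performs at least as well as the average for $u=+1$. The bound for $u=-1$ holds for every choice. Each layer reads only the preceding layer, so the error probability does not depend on the time, the other inputs or the initial state.

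The network has $K^{1+\lambda+o(1)}$ neurons and lifetime $K^{\lambda+o(1)}$. Taking the largest $K$ that fits within $N$ neurons gives $L^*(N)\ge N^{\alpha'-o(1)}$. Letting $\alpha'\uparrow\alpha(s/s_\phi)$ proves Theorem 2. ∎

### 2.4 Parallel inputs and the range of thresholds

Suppose that $k$ independent bits arrive at each step, and that each must be recovered with reliability $P_c$. In Section 2.2, the message $U$ now has $km$ bits, and a blackout is defined by $\Delta\le\gamma km$. The proof is otherwise unchanged, with $N/k$ in place of $N$. For the lower bound, use $k$ copies of the network. Under the assumptions of the Corollary, the optimal lifetime is thus
$$(N/k)^{\alpha+o(1)}\qquad\text{as }N/k\to\infty .$$
In particular, coding jointly across the inputs does not improve the exponent.

The construction needs thresholds only of size $O(\sqrt{\log N})$. With probability tending to one, all the shared noise encountered by one input has this size, and so do the thresholds of every matched lane. Clipping larger thresholds leaves those lanes unchanged and preserves property (a).

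On the other hand, thresholds confined to a fixed range can be strictly worse. Let $\phi=\operatorname{sgn}$ and $|v_i|+|\theta_i|\le b$, with $b$ independent of $N$. Apply Eq. 6 with $T=1$ and $K=\max(1,N/m)$. If $\eta\ge b+1+\sigma x$ with $x\ge0$, each neuron differs from its reference copy with probability at most $e^{-x^2/2}$. The conditional mean of $\Delta$ is then at most $2Ne^{-x^2/2}$. For $x=\sqrt{2\log(1+4K/\gamma)}$, this is at most $\gamma m/2$. By Markov's inequality, we can take
$$
p=\tfrac12P(\eta\ge b+1+\sigma x)\ge cK^{-\kappa}
$$
for any fixed $\kappa>\sigma^2/s^2$. Hence every such network has
$$
L\le N^{\sigma^2/(\sigma^2+s^2)+o(1)}. \tag{21}
$$
For example, at $\sigma=0.4$ and $s=0.2$, bounded thresholds and input weights allow an exponent of at most $0.8$, whereas the optimum is about $0.92$.

## 3 Discussion

Shared Gaussian noise changes the scaling of sequential memory for every network of bounded monotone neurons with normalized weights. Under independent faults, error-correcting codes permit reliable storage with constant redundancy (Taylor, 1968). Theorem 1 covers any coding that the network itself performs, and it shows that none can restore even the $N/\log N$ lifetime. Subtraction removes the additive effect of the shared noise, but the noise still changes the gain of saturating neurons. Equation 5 limits the set of noise sequences on which enough gain can be maintained.

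The exponent has an information-theoretic form. The Rényi entropy of order $1-\alpha$ of the shared noise is
$$
\frac12\log(2\pi s^2)-\frac{\log(1-\alpha)}{2\alpha}.
$$
Equation 4 says that this entropy equals $\log2$, the logarithm of a neuron's output range. At $s=s_*$, the Shannon differential entropy reaches $\log 2$. Rényi entropies are known to govern the moments of the number of guesses needed to identify a random sequence (Arikan, 1996). The Lemma of Section 2.3 is a version of guessing up to a prescribed distortion (Arikan and Merhav, 1998). The contribution here is to show that the memory problem reduces to such a guessing problem in both directions, under the assumptions of the Corollary.

Other ingredients also have precedents. The comparison of two copies follows Dobrushin (1970), and the volume counting resembles that in data-rate theorems for control (Nair and Evans, 2004). Distributing lanes over possible environments is a form of bet hedging (Kelly, 1956; Kussell and Leibler, 2005). Equation 19 is the elementary moment bound associated with the power-law tails of Kesten (1973). In population biology, environmental noise similarly changes extinction times from exponential to polynomial in the population size (Lande, 1993). Random layered wiring was used to preserve a bit under independent noise by Makur et al. (2020).

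The exact exponent is established only for binary neurons with $\sigma\le s_*$. For noisier binary neurons, and for $\tanh(\beta x)$ at fixed $\beta$, a gap remains. The construction uses weights of both signs without imposing Dale's law, and its readout is nonlinear. Its constants are large, so it identifies an asymptotic limit and is not meant as a circuit of realistic size. Shared noise that is correlated in time, or that reaches different neurons with different strengths, is not covered. Temporal correlations are a natural next case, because a network could then use past fluctuations to improve its guesses.
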